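# Ensembles of Generative Networks for Unlabeled Disconnected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When class labels are available, data with $K$ disconnected components can be represented exactly by an ensemble of $K$ continuous generators. We determine how many generators are needed when labels are removed and the trained ensemble must depend continuously on the data. For components in $[0,1]^p$ at distance at least $\delta$ from one another, the answer is of order $K^{1/p}\delta^{-(p-1)}$ in every fixed dimension $p\ge3$. In particular, no finite ensemble handles all two-component datasets. In the plane, by contrast, $16K$ generators suffice for every $\delta$. Below the threshold, an ensemble incurs the same kind of irreducible error as a single generator. The lower bound also constrains arbitrary sample-based algorithms, which cannot assign components to generators both accurately and reproducibly.

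## 1 Introduction

A generative network maps a connected latent space continuously into the data space, so it cannot reproduce a distribution with disconnected support. Luzi, Balestriero, and Baraniuk [1] prove this for data lying on $K$ disjoint, closed, connected sets. They also show that an ensemble removes the error: provided each component can be generated on its own, one trains a generator on each class. This remedy uses labels, and for unlabeled data they refer to methods that learn the division into components [2, 3]. We ask how far their guarantee extends to that setting.

To see the difficulty, picture two identical round clusters, each modeled by its own generator. Rotate the clusters about their midpoint by half a turn. The unlabeled data are now unchanged, but generators that followed the motion have traded places. A training procedure must therefore jump at some moment, make an error, or hand a cluster over to a spare generator.

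For round clusters, a few spare generators solve the problem. However, the data model of [1] allows components of any connected shape. We show that such components can trade places in so many ways that no fixed number of spares is enough.

Our contributions are as follows:

- We prove that, for $p\ge3$, every continuous training rule with at most $c_pK^{1/p}\delta^{-(p-1)}$ members leaves, on some dataset, a sixth of the components without a generator of their own. Even two components separated by a third of the diameter of the cube require exponentially many members in $p$ (Section 3.2).
- We deduce that such ensembles have irreducible error (Section 3.3). Without any continuity assumption, we show that their assignment of components to members cannot be both accurate and reproducible (Section 3.4).
- We construct an exact, continuous rule that matches the lower bound in both $K$ and $\delta$ (Section 4.1). We also show that the dependence on $\delta$ disappears in the plane (Section 4.2).

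All proofs are in the supplementary material.

## 2 Background and Related Work

### 2.1 Ensembles of generators

Fix any latent dimension $\ell\ge1$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^\ell$. A generator is a continuous map $G:\mathbb R^\ell\to\mathbb R^p$, and $P_G$ is the law of $G(z)$ for $z\sim\gamma$. An ensemble with $M$ members selects $G_i$ with probability $\pi_i\ge0$. We describe it by the measures
$$\nu_i=\pi_iP_{G_i},\qquad i=1,\dots,M,$$
so that it generates $\sum_i\nu_i$. We place no restriction on architecture or parameter sharing. We write $\Phi$ for the standard normal distribution function, $\mathrm{TV}$ for total variation distance, and $a_+=\max(a,0)$.

### 2.2 Obstructions caused by continuity

**Single generators.** Tanielian et al. [4] use Gaussian isoperimetry to bound the mass that a Lipschitz generator places between components; see also [5, 6]. These bounds concern one fixed dataset, and $K$ generators escape them. Our obstruction comes from a family of datasets.

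**Unordered outputs.** The rotation example is the *responsibility problem* of set prediction [7, 8], and a related obstruction appears in Smale's work on root finding [9]. The closest quantitative work is that of Dym, Lawrence, and Siegel [10]. They show that $O(pK)$ weighted orderings restore continuity for $K$ distinct points in $\mathbb R^p$, and they give complementary lower bounds. For points, then, the number of outputs needed does not depend on the gap. We show that this fails for connected sets exactly when $p\ge3$. Borsuk–Ulam arguments have also been used to limit reproducibility in classification [11].

**Graphs and spheres.** Van der Holst, Laurent, and Schrijver [12] study linear spaces of vectors whose positive supports are connected in a graph. Lovász and Schrijver [13] map the cells of a hyperplane arrangement into such supports; see also [14]. We adapt this idea, keeping only the giant component of each support in an expander. The combination of Gale's lemma with the Borsuk–Ulam theorem comes from Bárány's proof of Kneser's conjecture [15]. Thick embeddings of graphs go back to Kolmogorov and Barzdin; see [16].

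## 3 Small ensembles cannot stably model unlabeled disconnected data

### 3.1 Data model and training rules

We use the model of [1], with the gap between components made explicit.

**Definition 1 (Disconnected data with a gap).** The class $\mathcal D(p,K,\delta)$ consists of the distributions $P=\sum_{k=1}^K\alpha_kP_k$ with all $\alpha_k>0$, where each $P_k$ is the law of a generator and the supports $\mathcal X_k=\operatorname{supp}P_k\subset[0,1]^p$ are at pairwise Euclidean distance at least $\delta$.

Each $\mathcal X_k$ is a continuum, that is, a nonempty compact connected set. Thus $P$ determines its components up to their order. We write $\mathcal X=\bigcup_k\mathcal X_k$, and $U_k$ for the closed $\delta/4$-neighborhood of $\mathcal X_k$.

**Definition 2 (Stable and exact rules).** A *rule with $M$ members* assigns to each $P\in\mathcal D(p,K,\delta)$ nonnegative measures $\nu_1(P),\dots,\nu_M(P)$ on $\mathbb R^p$ of combined mass one.

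- It is *stable* if every $\nu_i(P^s)\to\nu_i(P)$ weakly whenever $P^s\to P$ in total variation and the supports converge in Hausdorff distance.
- It is *exact* if each $\nu_i(P)$ is a nonnegative multiple of the law of a generator and $\sum_i\nu_i(P)=P$.

Stability requires no modulus of continuity and no continuity of network weights. It holds, for example, for finitely many population gradient steps from a fixed initialization, provided the generators are continuous in their parameters and each update is jointly continuous in the parameters and in $P$.

With labels, the assignment $\nu_k=\alpha_kP_k$ is exact and continuous in the labeled data. It is not a rule in our sense, because it uses the order of the components.

### 3.2 Some components are left without a generator

Call component $k$ an *orphan* if no member places more than half of its mass near it:
$$\nu_i(U_k)\le\tfrac12\,\nu_i(\mathbb R^p)\qquad\text{for all }i.$$
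Call a dataset *polygonal* if its weights $\alpha_k$ are equal and each $P_k$ is normalized length on a connected finite union of segments.

**Theorem 1 (Lower bound).** *Let $p\ge3$, $c_p=(13000p)^{-p}$, and $2\le K\le c_p\delta^{-p}$. For every stable rule on $\mathcal D(p,K,\delta)$ with*
$$M\le c_p\,K^{1/p}\,\delta^{-(p-1)},$$
*there is a polygonal dataset on which at least $K/6$ components are orphans.*

For $K=2$, the proof builds a continuous family of connected sets $X(u)$, indexed by a sphere of dimension of order $\delta^{-(p-1)}$, such that $X(u)$ and $X(-u)$ stay $\delta$ apart. The points $u$ and $-u$ describe the same unlabeled dataset. Each member's preference between the two components is therefore an odd function of $u$, and the Borsuk–Ulam theorem makes all these preferences vanish at once. For general $K$ we use a product of spheres and an error-correcting code.

In high dimension, the gap need not be small.

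**Theorem 2 (A large gap does not help).** *For every stable rule on $\mathcal D(p,2,\sqrt p/3)$ with $M\le\lfloor e^{p/144}\rfloor-4$, there is a polygonal dataset on which both components are orphans.*

For $p=3072$, the dimension of a CIFAR-10 image, this bound exceeds $10^9$.

### 3.3 The irreducible error returns

An orphan must either be neglected or be served by generators that also reach beyond it. Both choices cause error.

**Corollary 1 (Irreducible error).** *Under the hypotheses of Theorem 1 or Theorem 2, the rule is not exact. If it returns ensembles of $L$-Lipschitz generators, then on the dataset given by the theorem,*
$$\mathrm{TV}\Big(\sum_i\nu_i,\;P\Big)\ \ge\ \frac{2\Phi\big(\delta/(2L)\big)-1}{12}.$$
*With labels, the same dataset is represented exactly by $K$ generators whose Lipschitz constants are bounded in terms of $p$, $K$, and $\delta$.*

For large $L$ the bound has order $\delta/L$, as does the bound of [4] for a single generator on two components.

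### 3.4 Discontinuous algorithms cannot be reproduced

One can abandon stability, for instance by clustering a sample and numbering the clusters arbitrarily. The next result describes what is lost.

The *assignment table* of an ensemble is $R_{ik}=\nu_i(U_k)$. A nonnegative table is *ideal* if each row has at most one nonzero entry and column $k$ sums to $\alpha_k$. Let $e(R)$ be the entrywise $\ell_1$ distance from $R$ to the set of ideal tables.

**Corollary 2 (Accuracy versus reproducibility).** *Let $p,K,\delta,M$ be as in Theorem 1 or Theorem 2. Consider any measurable, possibly randomized algorithm that returns an $M$-member ensemble from a fixed number of independent unlabeled samples. On some polygonal dataset, the tables $R,R'$ of two independent runs satisfy*
$$\mathbb E\|R-R'\|_1+2\,\mathbb E\,e(R)\ \ge\ \tfrac16 .$$

This covers stochastic gradient training. The constant does not depend on the sample size.

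## 4 Ensembles of optimal size

Let $M^*(p,K,\delta)$ be the least number of members of a stable, exact rule on $\mathcal D(p,K,\delta)$.

### 4.1 Optimality of the lower bound

**Theorem 3 (Optimal ensemble size).** *For each $p\ge3$ there is a constant $C_p$ such that, whenever $2\le K\le c_p\delta^{-p}$,*
$$c_p\,K^{1/p}\delta^{-(p-1)}\ <\ M^*(p,K,\delta)\ \le\ C_p\,K^{1/p}\delta^{-(p-1)}.$$

Informally, cut the cube into about $K$ boxes and station a member on every $\delta$-sized patch of their walls. A large component meets a wall and uses the members stationed there. Small components draw on shared pools of members. Theorem 1 shows that no rule is more economical, apart from the constant.

Letting $\delta\to0$ shows that, for $p\ge3$ and $K\ge2$, no finite ensemble is both stable and exact over the whole data model of [1].

### 4.2 Planar data need few generators

**Theorem 4 (Low dimensions).** *For all $K$ and $\delta>0$, we have $M^*(1,K,\delta)\le K$ and $M^*(2,K,\delta)\le16K$.*

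The reason is that two disjoint planar continua cannot both touch all three sides of a triangle containing them. Hence three numbers always suffice to tell them apart.

### 4.3 Scope of the results

Our lower bounds are worst-case statements. The hard dataset depends on the rule, including any fixed random seed, and we do not claim that natural images resemble it. Our upper bounds give continuity of the generated distributions rather than of network weights. The constants $c_p$ and $C_p$ are not optimized.

---

# Supplementary Material

## A Proofs

We use the following published results.

- **Borsuk–Ulam theorem** [17]. An odd continuous map $S^n\to\mathbb R^M$ with $M\le n$ has a zero.
- **Gale's lemma** [17]. For $n,k\ge1$, there are $2k+n$ points on $S^n$ such that every open hemisphere contains at least $k$ of them.
- **Grid routing** [18]. Any permutation of tokens on the grid $\{1,\dots,m\}^q$ can be carried out in at most $(2q-1)m$ rounds, each of which swaps tokens along vertex-disjoint grid edges. This follows from the routing bounds $\mathrm{rt}(\text{path on }m\text{ vertices})\le m$ and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$.
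- **Gysin sequence** [19]. If the top Stiefel–Whitney class of a real vector bundle vanishes, then pullback to its sphere bundle is injective on $\mathbb F_2$-cohomology.
- **Gaussian isoperimetry** [20]. The open $\rho$-neighborhood of a set of Gaussian measure $a$ has measure at least $\Phi(\Phi^{-1}(a)+\rho)$.

### A.1 A sphere of connected sets

We first construct a sparse graph in which every large vertex set has a distinguished component.

**Lemma 1.** *For each $n\ge1$ there is a graph on $3n$ vertices, whose edges form a union of 270 matchings, with the following property. Every set $V$ of at least $n$ vertices induces exactly one connected component $g(V)$ of size at least $n/3$. Moreover, $V\subset V'$ implies $g(V)\subset g(V')$.*

**Proof.** Draw 90 independent uniform permutations of the vertices. Join each vertex to its images, discarding loops. The edges from one permutation split into three matchings.

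Fix disjoint vertex sets $A,B$, each of size at least $n/3$. A uniform permutation maps no point of $A$ into $B$ with probability at most $(8/9)^{n/3}$. There are at most $3^{3n}$ such pairs, and
$$3^{3n}(8/9)^{30n}=\big(3\,(8/9)^{10}\big)^{3n}<1.$$
We may therefore choose the graph so that every such pair is joined by an edge.

Suppose all components of $V$ have size less than $n/3$. Collect components until their total size first reaches $n/3$. The collection has size less than $2n/3$, so more than $n/3$ vertices of $V$ remain. No edge joins these two sets, which is a contradiction. Two components of size at least $n/3$ are impossible for the same reason. Monotonicity follows from uniqueness. ∎

Next we draw the graph in space. This is the step that needs $p\ge3$.

**Lemma 2.** *Let $p\ge3$, let $m\ge2$ be even, and consider a union of 270 matchings on at most $m^{p-1}$ vertices. To each nonempty vertex set $V$ one can assign a finite union of segments $\Gamma[V]$ of positive length, all within one cube of side $3240pm\delta$ in $\mathbb R^p$, such that:*

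1. *$\Gamma[V]$ increases with $V$;*
2. *$\Gamma[V]$ is connected if $V$ induces a connected subgraph;*
3. *$\operatorname{dist}(\Gamma[V],\Gamma[V'])\ge\delta$ if $V\cap V'=\emptyset$.*

**Proof.** Put $q=p-1\ge2$, and regard the last coordinate as time. Place one token for each vertex on $\{1,\dots,m\}^q$, and fill the other sites with dummy tokens. Since $m$ is even, the grid has a perfect matching.

For each of the 270 matchings in turn, route the tokens so that matched vertices occupy adjacent sites, and then wait for two time units. With one time unit per round, the total duration is at most
$$270\big((2q-1)m+2\big)\le540pm.$$

To swap the tokens at $a$ and $a+e_i$, choose $j\ne i$. Move them piecewise linearly, so that at half time they are at the two points $a+\frac12e_i\pm\frac14e_j$.

We measure distances in $\ell_\infty$. At time $s\in[0,\frac12]$ of the round, these two tokens are at distance $\max(1-2s,s)\ge\frac13$, and the second half of the round is symmetric. Every token stays within $\frac14$ of its grid edge or site. Hence tokens that are not swapping with each other stay at least $\frac12$ apart. All speeds are at most one, so the space-time trajectories of distinct tokens are at distance at least
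$$\min_{\tau\ge0}\max\big(\tau,\tfrac13-\tau\big)=\tfrac16 .$$

In the middle of each waiting period, join the trajectories of matched vertices by a unit segment, which we call a rung. A rung is at distance at least one from all other rungs and from all trajectories except the two that it joins.

Let $\Gamma[V]$ consist of the trajectories of $V$ and the rungs with both ends in $V$. Scaling by $6\delta$ gives the three properties, since Euclidean distance dominates $\ell_\infty$ distance. ∎

The next lemma turns a finite system of sets into a continuous family.

**Lemma 3.** *Let $w_1,\dots,w_N$ span $\mathbb R^{n+1}$, and for $u\in S^n$ put $V(u)=\{v:\langle u,w_v\rangle>0\}$. Suppose each set $V(u)$ is assigned a connected finite union of segments $\Gamma_{V(u)}$ of positive length. Suppose also that the assignment is increasing, and that disjoint sets receive unions at distance at least $\delta$.*

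*Then there are connected finite unions of segments $X(u)\subset\Gamma_{V(u)}$ of positive length such that $\operatorname{dist}(X(u),X(-u))\ge\delta$, the map $u\mapsto X(u)$ is Hausdorff continuous, and the normalized length measure $\mu_u$ on $X(u)$ is continuous in total variation.*

**Proof.** The hyperplanes $w_v^\perp$ divide $S^n$ into cells. Because the $w_v$ span, the closure of each cell is a topological ball. The set $V(u)$ is constant on each open cell $\sigma$, and we write $\Gamma_\sigma$ for the corresponding union. If $\tau$ is a face of $\sigma$, then $\Gamma_\tau\subset\Gamma_\sigma$.

We define $X$ by induction on the dimension of the cell. On a zero-dimensional cell, put $X=\Gamma_\sigma$. Suppose $X$ is defined and continuous on $\partial\sigma$, where its values are subcontinua of $\Gamma_\sigma$. Write the closed cell as a cone with points $(b,t)$, where $b\in\partial\sigma$, $t\in[0,1]$, and $t=1$ is the apex. Let $D$ be the diameter of $\Gamma_\sigma$ in its path metric. Define $X(b,t)$ to be the closed $tD$-neighborhood of $X(b)$ in that metric.

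This set is connected and varies continuously with $(b,t)$. It equals $X(b)$ at $t=0$ and $\Gamma_\sigma$ at $t=1$, so the extension is well defined. Sets only grow in this construction, so their lengths are positive. The separation holds because $V(u)\cap V(-u)=\emptyset$.

It remains to check continuity of $\mu_u$. The union of all $\Gamma_\sigma$ is a finite graph, say with $E$ straight edges. A subcontinuum of this graph meets each edge in at most two intervals. Hence it is a finite union of segments, and its $\varepsilon$-neighborhood in the path metric adds length at most $6E\varepsilon$. It follows that the length of $X(u)\triangle X(u')$ tends to zero as $u'\to u$. ∎

### A.2 A Borsuk–Ulam lemma for many pairs

Let $Y\subset\mathbb R^r$ be the union of the coordinate axes. The group $\{\pm1\}^r$ acts on $(S^n)^r$ and on $Y$ by changing signs, and diagonally on $Y^M$.

**Lemma 4.** *Let $n+1\ge2$ be a power of two, and let $M<rn/6$. For every continuous equivariant map $F=(F_{ij}):(S^n)^r\to Y^M$, there are a point $u$ and a set $J\subset\{1,\dots,r\}$ with $|J|>r/4$ such that $F_{ij}(u)=0$ for all $i\le M$ and $j\in J$.*

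**Proof.** We begin with the Gilbert–Varshamov construction. Let $H\le\{\pm1\}^r$ be maximal among subgroups in which every nonidentity element has more than $r/4$ negative entries, and write $|H|=2^d$. By maximality, the Hamming balls of radius $r/4$ around $H$ cover the group. By the binary entropy bound, each ball has at most $2^{0.82r}$ elements. Thus $d\ge r/6$, and $M<dn$.

It suffices to find $u$ and $h\in H\setminus\{1\}$ with $hF(u)=F(u)$, since we can then take $J=\{j:h_j=-1\}$. Suppose there are none. Then $F$ maps $T=(S^n)^r$ into the open set $Y_0\subset Y^M$ on which $H$ acts freely. The quotient $Y_0/H$ is an open subset of the $M$-dimensional polyhedron $Y^M/H$, so its cohomology vanishes above degree $M$. All cohomology here has coefficients in $\mathbb F_2$.

The character $h\mapsto h_j$ defines a real line bundle $\lambda_j$ on the quotient of any free $H$-space. These bundles are compatible with equivariant maps. Reorder the coordinates so that $H$ projects isomorphically onto the first $d$ of them, and put
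$$B=(S^n)^d/H=(\mathbb{RP}^n)^d .$$
The cohomology ring of $B$ is
$$\mathbb F_2[x_1,\dots,x_d]/(x_1^{n+1},\dots,x_d^{n+1}),\qquad x_j=w_1(\lambda_j).$$

The map $T/H\to B$ is an iterated sphere bundle. Its stages are the sphere bundles of the pullbacks of $\lambda_j^{\oplus(n+1)}$, for $j>d$. On $B$, the class $w_1(\lambda_j)$ is a sum of some of the $x_i$. Since $n+1$ is a power of two, the top class $w_1(\lambda_j)^{n+1}$ is the corresponding sum of the $x_i^{n+1}$, which is zero. By the Gysin sequence, the cohomology of $B$ injects into that of $T/H$.

Consequently $\prod_{j\le d}w_1(\lambda_j)^n$ is nonzero on $T/H$. But this class is pulled back from $Y_0/H$ and has degree $dn>M$, which is a contradiction. ∎

### A.3 Lower bounds

**Proof of Theorem 1.** *Parameters.* Put $r=\lfloor K/2\rfloor\ge K/3$ and
$$y=\frac{K^{-1/p}}{6500\,p\,\delta}.$$
The assumption on $K$ gives $y\ge2$. Choose an even integer $m\in[y/2,y]$. Let $n$ be the largest number of the form $2^a-1$, $a\ge1$, with $3n\le m^{p-1}$. Then $9n\ge3(2n+1)>m^{p-1}$, and so
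$$\frac{rn}{6}>\frac K{162}\Big(\frac y2\Big)^{p-1}\ge c_pK^{1/p}\delta^{-(p-1)}\ge M .$$

*One pair of components.* Take the graph of Lemma 1 and draw it using Lemma 2. By Gale's lemma, we can assign points $w_v\in S^n$ to its $3n$ vertices so that $|V(u)|\ge n$ for all $u$. In particular, these points span $\mathbb R^{n+1}$. Apply Lemma 3 with $\Gamma_V=\Gamma[g(V)]$. This gives a family $(X(u),\mu_u)$ inside a cube of side $3240pm\delta$.

*The datasets.* Divide $[0,1]^p$ into $\lceil K^{1/p}\rceil^p\ge K$ equal cubes. Their side is at least $K^{-1/p}/2\ge3240pm\delta+\delta$. Place a copy $(X^j,\mu^j)$ of the family in the lowest corner of each of $r$ cubes, so that different copies are at least $\delta$ apart.

For $u=(u_1,\dots,u_r)\in(S^n)^r$, let $P_u$ give weight $1/K$ to each of the measures $\mu^j_{u_j}$ and $\mu^j_{-u_j}$. If $K$ is odd, add one fixed component, placed in the same way in another cube. Each component is the law of a generator, as verified at the end of the proof of Corollary 1. Thus $P_u$ is a polygonal dataset in $\mathcal D(p,K,\delta)$. It varies continuously in the sense of Definition 2, and it is unchanged when any $u_j$ changes sign.

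*The equivariant map.* For a compact set $A$, put
$$\psi_A(x)=\min\big\{1,\ (2-4\operatorname{dist}(x,A)/\delta)_+\big\}.$$
This function equals one within distance $\delta/4$ of $A$ and vanishes at distance $\delta/2$ or more. With $\nu_i=\nu_i(P_u)$, define
$$f^\pm_{ij}(u)=\Big(\int\psi_{X^j(\pm u_j)}\,d\nu_i-\tfrac12\nu_i(\mathbb R^p)\Big)_+,\qquad F_{ij}=f^+_{ij}-f^-_{ij}.$$
These functions are continuous, because the rule is stable and $\psi_A$ varies continuously with $A$ in the supremum norm.

The functions $\psi_A$ of different components are never positive at the same point. Hence, for each $i$, at most one of the $2r$ numbers $f^\pm_{ij}(u)$ is positive, and $F$ takes values in $Y^M$. Changing the sign of $u_j$ exchanges $f^+_{ij}$ and $f^-_{ij}$ and leaves the others unchanged, so $F$ is equivariant.

Lemma 4 now gives $u$ and $J$. For $j\in J$ and every $i$ we have $f^+_{ij}(u)=f^-_{ij}(u)$, so both are zero. Both components in cube $j$ are therefore orphans. This gives $2|J|>r/2\ge K/6$ orphans. ∎

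**Proof of Theorem 2.** Let $N=\lfloor e^{p/144}\rfloor$ and $n=N-4\ge M$. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\{\pm1\}^p$. By Hoeffding's inequality, the probability that $|\langle\xi_v,\xi_w\rangle|>p/6$ for some $v\ne w$ is at most $N(N-1)e^{-p/72}<1$. Fix a choice with no such pair, and put $x_v=(\mathbf 1+\xi_v)/2\in[0,1]^p$.

For $|V|\ge2$, let $\Gamma_V$ be the union of the segments $[x_v,x_w]$ with $v,w\in V$. It is connected. If $V\cap V'=\emptyset$, the difference between a point of $\Gamma_V$ and a point of $\Gamma_{V'}$ has the form $\frac12\sum_vb_v\xi_v$, with $\sum_v|b_v|=2$ and $\sum_vb_v^2\ge1$. Its squared norm is at least
$$\frac p4\Big(\sum_vb_v^2-\frac16\Big(4-\sum_vb_v^2\Big)\Big)\ge\frac p8>\frac p9 .$$

Gale's lemma gives $N=n+4$ points on $S^n$ with $|V(u)|\ge2$ for all $u$. Apply Lemma 3, and put $P_u=(\mu_u+\mu_{-u})/2$. The map $F$ from the preceding proof, with $r=1$, is an odd continuous map $S^n\to\mathbb R^M$. It has a zero, at which both components are orphans. ∎

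**Proof of Corollary 1.** Let $S$ be the set of orphans and $\mathcal X_S$ their union, so that $P(\mathcal X_S)\ge\frac16$.

Suppose the rule is exact. For a member with $\pi_i>0$, the closed set $G_i^{-1}(\mathcal X)$ has full Gaussian measure and hence equals $\mathbb R^\ell$. By connectedness, the image of $G_i$ lies in a single component. That component is not an orphan. Thus the ensemble gives $\mathcal X_S$ no mass, which is a contradiction.

Now suppose the members are $L$-Lipschitz. Put $\rho=\delta/(2L)$ and $\kappa=2\Phi(\rho)-1$. Fix a member with $\pi_i>0$. For $k\in S$, the set $A_k=G_i^{-1}(\mathcal X_k)$ has measure at most $\frac12$.

Since $\Phi$ is log-concave, $\Phi(x+\rho)/\Phi(x)\ge2\Phi(\rho)$ for $x\le0$. By Gaussian isoperimetry, the collar $\{z:0<\operatorname{dist}(z,A_k)<\rho\}$ therefore has measure at least $\kappa\,\gamma(A_k)$. Its image lies at distance less than $\delta/2$ from $\mathcal X_k$, but outside $\mathcal X_k$. So the collars are disjoint and are mapped outside $\mathcal X$.

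Write $Q=\sum_i\nu_i$ and $\varepsilon=\mathrm{TV}(Q,P)$. Summing over orphans and members gives
$$\varepsilon\ge Q(\mathbb R^p\setminus\mathcal X)\ge\kappa\,Q(\mathcal X_S)\ge\kappa\big(\tfrac16-\varepsilon\big).$$
As $\kappa\le1$, we obtain $\varepsilon\ge\kappa/12$.

Finally, a connected finite union of segments of length $\Lambda$ has a closed walk that traverses each edge exactly twice. Parametrize the walk at constant speed on $[0,1]$ and compose it with $z\mapsto\Phi(z_1)$. The result is a $\Lambda$-Lipschitz generator of the normalized length measure. In both constructions, all components lie in one finite graph that depends only on $p$, $K$, and $\delta$. ∎

**Proof of Corollary 2.** Let $\bar\nu_i(P)=\mathbb E\,\nu_i$, where the expectation is over the sample and the internal randomness. The expectation of a bounded function of finitely many independent samples is continuous in $P$ for total variation. Thus $\bar\nu$ is a stable rule. Take the dataset supplied by the theorem, and let $S$ be its set of orphans for $\bar\nu$.

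Write $\bar R=\mathbb ER$ and $o_i=\bar\nu_i(\mathbb R^p)-\sum_k\bar R_{ik}\ge0$. The entries of an ideal table sum to one, so $\sum_io_i\le\mathbb E\,e(R)$. For $k\in S$, the orphan condition reads
$$\bar R_{ik}\le o_i+\sum_{l\ne k}\bar R_{il}.$$

Let $R^*$ be any ideal table. If row $i$ has its nonzero entry in a column $k\in S$, then
$$\sum_l|R^*_{il}-\bar R_{il}|\ \ge\ R^*_{ik}-\bar R_{ik}+\sum_{l\ne k}\bar R_{il}\ \ge\ R^*_{ik}-o_i .$$
Summing over these rows gives $\|R^*-\bar R\|_1\ge\frac16-\mathbb E\,e(R)$. By the triangle inequality, every run satisfies
$$\|R-\bar R\|_1\ge\tfrac16-\mathbb E\,e(R)-e(R).$$
Take expectations, and use Jensen's inequality in the form $\mathbb E\|R-R'\|_1\ge\mathbb E\|R-\bar R\|_1$. ∎

### A.4 Upper bounds

A *score system* consists of continuous functions $w_{ik}(\mathcal X_1,\dots,\mathcal X_K)\ge0$ with two properties. Permuting the components permutes the index $k$, and each member $i$ has at most one positive score. Component $k$ is *served* if $w_{ik}>0$ for some $i$.

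**Lemma 5.** *A score system with $M$ members that always serves every component yields a stable, exact rule with $M$ members.*

**Proof.** Set
$$\nu_i=\sum_k\frac{w_{ik}}{\sum_{i'}w_{i'k}}\;\alpha_kP_k .$$
This does not depend on the order of the components. Each $\nu_i$ is a multiple of a single $P_k$, and $\sum_i\nu_i=P$.

Suppose two datasets have supports within Hausdorff distance $\varepsilon<\delta/4$. By connectedness, each component of the second lies within $\varepsilon$ of a single component of the first. Every component of the first is matched in this way, so the matching is a bijection, and matched components are within Hausdorff distance $\varepsilon$.

Along a convergent sequence of datasets, the scores therefore converge. So do the measures $\alpha_kP_k$, since they are the restrictions of the datasets to the neighborhoods $U_k$ of the limiting components. ∎

A *claim function* on a finite set $\mathcal A$ of *anchors* is a function $c(y,X)\in[0,2]$, defined for $y\in\mathcal A$ and continua $X\subset[0,1]^p$. It must be Hausdorff continuous in $X$, and two continua at distance at least $\delta$ must never both have a positive claim on the same anchor. A claim equal to 2 is *full*.

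Giving each anchor its own member, with $w_{yk}=c(y,\mathcal X_k)$, defines a score system. The next lemma lets anchors share members.

**Lemma 6.** *Suppose every continuum has a positive claim on at most one anchor. Then there is a score system with $2K$ members that serves every component having a full claim.*

**Proof.** Fix an order on the anchors, and put $b_y=\sum_kc(y,\mathcal X_k)$. Then $\sum_yb_y\le2K$, so the open intervals
$$I_y=\Big(\sum_{y'<y}b_{y'},\ \sum_{y'\le y}b_{y'}\Big)$$
are disjoint subsets of $(0,2K)$. For $i=1,\dots,2K$, define
$$w_{ik}=\sum_yc(y,\mathcal X_k)\,\operatorname{dist}(i,\mathbb R\setminus I_y).$$
These scores are continuous and respect permutations of the components. Each $i$ lies in at most one interval, whose anchor has at most one claimant. A full claim produces an interval of length two, which contains an integer. ∎

**Proof of Theorem 3.** The lower bound is Corollary 1. For the upper bound, put $\eta=\delta/(4\sqrt p)$ and $s_j=2^j\eta$ for $j\ge0$. Let $\mathcal A_j$ consist of the points of $\eta\mathbb Z^p\cap[0,1]^p$ that have at least one coordinate in $s_j\mathbb Z$. We use the claims $c(y,X)=2\psi_X(y)$, with $\psi$ as in the proof of Theorem 1.

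Write $D(X)$ for the $\ell_\infty$ diameter of $X$. We claim that
$$j=0\ \text{ or }\ D(X)\ge s_j\quad\Longrightarrow\quad X\text{ has a full claim in }\mathcal A_j. \tag{1}$$
Indeed, if $D(X)\ge s_j$, then by connectedness some point of $X$ has a coordinate in $s_j\mathbb Z$. If $j=0$, take any point of $X$. Rounding all coordinates of this point down to multiples of $\eta$ gives an anchor of $\mathcal A_j$ within distance $\delta/4$.

Let $J\ge0$ be the least index with $s_J\ge K^{-1/p}$.

*Large components.* Give each anchor of $\mathcal A_J$ its own member. The number of members used is at most
$$p\,(1+1/s_J)(1+1/\eta)^{p-1}\le2p\,K^{1/p}(2/\eta)^{p-1}.$$
By (1), they serve every component with $D(X)\ge s_J$. If $J=0$, they serve every component.

*Small components.* For each $j<J$, use on $\mathcal A_j$ the claims
$$c_j(y,X)=c(y,X)\,\min\big\{1,\ (3-D(X)/s_j)_+\big\}.$$
Let $b=\lceil3+4\sqrt p\rceil$. Two anchors on which one continuum has positive $c_j$-claims differ by less than $3s_j+\delta\le bs_j$ in every coordinate. Hence a continuum claims at most one anchor in each residue class modulo $bs_j\mathbb Z^p$.

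At most $pb^p2^{j(p-1)}$ residue classes meet $\mathcal A_j$. Apply Lemma 6 to each class, with a separate pool of members. Since $s_j<K^{-1/p}$ for $j<J$, the total number of members is at most
$$2Kpb^p\sum_{j<J}2^{j(p-1)}\le4Kpb^p\big(K^{-1/p}/\eta\big)^{p-1}=4pb^pK^{1/p}\eta^{-(p-1)} .$$

Suppose $J>0$ and $D(X)<s_J$. Let $j$ be the largest index with $s_j\le D(X)$, or let $j=0$ if there is none. Then $j<J$ and $D(X)<2s_j$, so by (1) the component $X$ has a full $c_j$-claim. Thus every component is served, and Lemma 5 completes the proof. ∎

**Proof of Theorem 4.** For $p=1$, assign the components to members from left to right, and apply Lemma 5.

For a continuum $X\subset[0,1]^2$, define
$$\phi(X)=\Big(\max_{x\in X}x_1,\ \max_{x\in X}x_2,\ \max_{x\in X}(-x_1-x_2)\Big)\in[-2,1]^3 .$$
This map is Hausdorff continuous. We show that it takes different values on disjoint continua.

Suppose $X$ and $X'$ are disjoint and $\phi(X)=\phi(X')$. Then both lie in the same triangle and touch all three of its closed sides. The triangle is not a single point, since the sets are disjoint. Choose a point of each set on each side.

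A boundary arc meeting all three sides contains at least two corners. The chosen points of $X$ and of $X'$ therefore cannot lie in two disjoint arcs. Hence two points of $X$ alternate with two points of $X'$ around the boundary. Two continua in a disk that join alternating boundary points must intersect, which is a contradiction.

The pairs of continua in $[0,1]^2$ at distance at least $\delta$ form a compact set in the Hausdorff topology. So there is $\eta>0$ such that $\|\phi(X)-\phi(X')\|_\infty\ge2\eta$ for all these pairs. Take as anchors the points of $\eta\mathbb Z^3$ within $\ell_\infty$ distance $\eta$ of $[-2,1]^3$, and put
$$c(y,X)=\min\big\{2,\ (4-4\|y-\phi(X)\|_\infty/\eta)_+\big\}.$$

This is a claim function, and every continuum has a full claim on a nearest anchor. Anchors claimed by the same continuum differ by less than $2\eta$ in every coordinate, so they lie in different residue classes modulo $2\eta\mathbb Z^3$. Applying Lemma 6 to each of the eight classes, and then Lemma 5, gives a stable, exact rule with $16K$ members. ∎
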